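# Result-Sensitive Insertions and Predecessor Queries with Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the *dynamic predecessor* problem in the *Noisy Comparison Model*. Keys are inserted and queried online, and every operation must report the predecessor of its key. Each comparison is correct, independently, with a fixed probability $p>1/2$. Epa, Gan and Wirth showed that one query on a correctly sorted list takes $O(\log\frac kQ)$ expected comparisons, where $k$ is the index of the result and $Q$ is the error tolerance. If the list is itself built by $n$ noisy insertions, keeping it sorted in the usual way costs $\log n$ per operation, and the saving is lost.

We show that this loss is avoidable for *every* noiseless bound. Let $\mathcal D$ be any error-free structure for insertions and predecessor queries, even one that asks arbitrary yes/no questions. We construct a noisy structure with two guarantees, on every sequence of $n$ operations that is fixed in advance. Each individual answer is correct with probability at least $1-Q$. The expected total number of comparisons is $O(T+n\log\frac1Q)$, where $T$ is the cost of $\mathcal D$ on that sequence. A converse shows that both terms are necessary.

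Thus finger bounds, the cost of the best offline binary search tree, and entropy bounds for sorting all survive noise, at a constant factor plus $O(\log\frac1Q)$ amortized comparisons per operation. We count comparisons only, assume that $n$ is known, and do not support deletions.

**2012 ACM Subject Classification** Theory of computation → Sorting and searching; Theory of computation → Predecessor queries

**Keywords and phrases** Fault-tolerant search, noisy comparisons, dynamic dictionaries, finger search, online learning

## 1 Introduction

Consider a sequence $\sigma$ of $n$ operations that arrive one at a time. Operation $t$ carries a key $x_t$ from a dense ordered universe, and is either an *insertion* or a *query*. In both cases its answer is the *predecessor* of $x_t$: the largest previously inserted key that is at most $x_t$, or $-\infty$ if there is none. Inserted keys are distinct, and a query equal to an inserted key is treated as slightly larger. An operation may also carry a hint, such as a finger or a prediction, which need not be accurate.

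We work in the model of Feige et al. [10]. A *noisy structure* may compare inserted keys with each other and with the current key. Every comparison is correct with probability $p\in(1/2,1)$, independently of all others. The structure is *$Q$-correct* if, on every sequence, each individual answer is right with probability at least $1-Q$. Its *cost* is the expected total number of comparisons; other computation is free.

Throughout, $Q\le 1/3$, the structure knows $n$, and $\sigma$ does not depend on the structure's behaviour. Logarithms are binary, and hidden constants depend only on $p$.

### 1.1 Applications

Think of a ranking of applicants that is maintained through paid, fallible human judgements. New applicants are often easy to place: they land near the top, near the previous applicant, or near a predicted position. We would like to pay only for the difficulty of each placement. However, the ranking being searched was produced by the same fallible judgements. Some of its entries are misplaced, and they can mislead later searches.

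### 1.2 Previous Innovation

Feige et al. [10] search a sorted list with $O(\log\frac nQ)$ noisy comparisons. Epa, Gan and Wirth [8] reduce this to $O(\log\frac kQ)$ in expectation when the result has index $k$. Both assume that the list is in perfect order.

The known dynamic structures [9, 15] preserve this assumption by giving every insertion an error probability below $1/n$. They therefore pay $O(\log n)$ per operation, however easy the operation is. The alternative is to repeat each comparison of a noiseless structure, which turns cost $T$ into $O(T\log\frac TQ)$.

### 1.3 The Open Question

Epa, Gan and Wirth motivate their work by the role of predecessor search inside other data structures. Yet their bound becomes $\Theta(\log n)$ once $Q$ is small enough for a union bound over $n$ calls. This cannot be fixed while insisting that *all* answers be correct: merging two sorted lists already needs $\Omega(n\log n)$ noisy comparisons in the worst case [10].

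The remaining possibility is to guarantee each answer separately. A structure must then live with its own mistakes, whose number grows with $n$. Can it do so and stay result-sensitive? If so, which noiseless bounds can it keep?

### 1.4 Our Contributions

It can keep all of them. An *exact structure* $\mathcal D$ is an online, possibly randomized algorithm whose answers are always right. It sees the type and hint of each operation. It learns about the keys only through truthfully answered yes/no questions. These may be arbitrary questions about $\sigma$, including its future. Let $T_{\mathcal D}(\sigma)$ be the expected number of questions it asks.

▶ **Theorem 1.** *For every exact structure $\mathcal D$, and all $n$ and $Q$, there is a $Q$-correct noisy structure whose cost, on every fixed sequence $\sigma$ of $n$ insertions and queries, is*
$$O\left(T_{\mathcal D}(\sigma)+n\log\frac1Q\right).$$
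*The structure maintains a list of some of the inserted keys. At any given time, any two inserted keys that are consecutive in the true order are also consecutive in this list, in that order, with probability at least $1-Q$.*

The constant does not depend on $\mathcal D$. The next theorem shows that no better cost function is possible.

▶ **Theorem 2.** *Let a $Q$-correct noisy structure have cost $C(\sigma)$. Then:*

*(a) $C(\sigma)=\Omega((n-1)\log\frac1Q)$ for every $\sigma$ that starts with an insertion;*

*(b) some exact structure $\mathcal D$, using only comparisons, has $T_{\mathcal D}(\sigma)=O(C(\sigma)+n)$ for every $\sigma$.*

#### Our Contribution to Applications

Each of the following bounds is attained by a $Q$-correct structure, under the conventions above.

▶ **Corollary 3** (Fingers). *Suppose operation $t$ names a finger, either $-\infty$ or an earlier inserted key, and $d_t$ inserted keys lie between the finger and $x_t$. Then the cost is $O(\sum_t\log\frac{d_t+2}{Q})$.*

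With every finger at $-\infty$, this is the bound of [8], amortized, for a list that is built under noise.

▶ **Corollary 4** (Search trees). *Suppose keys are inserted in increasing order and then accessed by queries. Then the cost is $O(\mathrm{OPT}+n\log\frac1Q)$, where $\mathrm{OPT}$ is the cost of the best offline binary search tree with rotations.*

▶ **Corollary 5** (Sorting). *For any given distribution $\nu$ on orders, inserting $n$ keys whose order is $\pi$ costs $O(\log\frac1{\nu(\pi)}+n\log\frac1Q)$. Each pair of consecutive keys is consecutive in the final list with probability at least $1-Q$.*

#### Outline of the method

We keep a list in levels, with higher levels sparser and more reliable. A learner that imitates $\mathcal D$ makes searches in short sorted lists cheap. An operation cannot afford to check every level, so it must jump to a low level and trust it. The danger is that the learner has seen the same noise that built the list, and may keep pointing at damaged places.

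Section 3 shows that jumping is safe when the *advice* on where to jump is fixed in advance. Section 4 produces such advice from independent copies of the structure. Their advice only needs to be approximately right, most of the time.

## 2 Related Work

Static noisy search is well understood. Unbounded search is treated in [7, 8], and leading constants in [6, 14]. Gu and Xu [14] determine the leading constant of noisy sorting. They use a sparse set of reliably sorted pivots with less reliable buckets between them, an idea that we iterate. Khadiev et al. [15] and Eppstein, Goodrich and Sridhar [9] give noisy balanced trees with $O(\log n)$ time per operation, with high probability. Unlike ours, those trees are computationally efficient and support deletions. Persistent comparison errors [13] and memory faults [5] are different models.

Without noise, Fredman [11] showed that comparisons attain the information bound for sorting up to $O(n)$. Blum, Chawla and Kalai [4] used online learning to match the best offline search tree when rotations are free. Corollaries 4 and 5 are noisy counterparts of these results. We know of no earlier noisy structure, with a guarantee for every answer, that achieves such bounds without a logarithmic cost per operation.

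Several ingredients are borrowed. Random heights come from skip lists [18], and rapidly growing node sizes from exponential search trees [1]. Repair by increasingly reliable levels is in the spirit of Gács [12]. Our learner is a standard multiplicative-weights forecaster [16, 17]. Independent copies are also used to counter adaptivity in robust streaming [2].

## 3 Searching with Advice

Let $s=\max\{s^*,\lceil1/Q\rceil\}$, for a sufficiently large absolute constant $s^*$. Define
$$s_j=s^{8^j},\qquad N_0=1,\quad N_{j+1}=N_js_j,\qquad \delta_j=s_j^{-100},\qquad \lambda_j=\log\frac1{\delta_j}=8^j\lambda_0 .$$
Then $N_j\le s_j^{1/7}$, $N_{j+1}\le s_j^2$ and $\lambda_0=\Theta(\log\frac1Q)$. Let $K$ be the least index with $s_K>n$. Fix $\sigma$, and write $T=T_{\mathcal D}(\sigma)$ and $B=T+n\lambda_0$. Our target cost is $O(B)$.

Every subroutine makes fresh comparisons, so its error bound holds conditionally on the past.

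### 3.1 Primitives

A *gap* of a list is a pair of consecutive entries. A search for $x$ in a list $X$ is *legal* if $X$ is sorted and $x$ lies between its first and last entries. The *true gap* is then the one that contains $x$.

▶ **Fact 1** (Feige et al. [10]). *For $\delta\le1/2$, there is a procedure Feige$(x,X,\delta)$ that makes $O(\log\frac{|X|}\delta)$ comparisons and returns a gap of $X$. If the search is legal, it returns the true gap with probability at least $1-\delta$.*

For $|X|\le1/\delta$, the procedure Test$(X,\delta)$ decides whether $X$ is sorted by repeatedly comparing adjacent entries. It errs with probability at most $\delta$ and costs $O(|X|\log\frac1\delta)$.

The procedure Confirm$(c,\delta,m)$ checks a claim $c$, which is either "$X$ is sorted" or "$X$ is not sorted". It runs Test with tolerances $\delta,\delta^2,\delta^4,\dots$, and says *no* as soon as a test contradicts $c$. It says *yes* once a test with tolerance at most $\delta/m^2$ supports $c$. Hence:

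- a false claim gets *yes* with probability at most $\delta/m^2$, at expected cost $O(|X|\log\frac1\delta)$;
- a true claim gets *no* with probability at most $2\delta$, at cost $O(|X|\log\frac m\delta)$.

**Learners.** A *scenario* for operation $t$ is a sequence $y$ of conceivable answers to operations $1,\dots,t$. It fixes the order of the inserted keys and the position of $x_t$ among them.

Let $\mu(y)$ be the probability that $\mathcal D$ gives the answers $y$ when its questions are answered by fair coin flips. This depends only on the types and hints seen so far. The one-step extensions of $y$ have total value at most $\mu(y)$. If $\mathcal D$ asks $q$ questions on $\sigma$, the coin flips match the truth with probability $2^{-q}$. By Jensen's inequality, the true scenario has $\mu\ge2^{-T}$.

A *learner* weights each scenario by its $\mu$-value, times all factors that it or its prefixes have received. In a *round*, every scenario names an outcome, and the *forecast* $P(z)$ is the fraction of the weight that names $z$. An outcome $\hat z$ is then declared. The scenarios of positive weight that named it receive the factor $1+1/P(\hat z)$.

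▶ **Lemma 6.** *Over any $r$ rounds, the sum of $\log\frac1{P(\hat z)}$, taken over the rounds in which the true scenario named $\hat z$, is at most $T+r$.*

*Proof.* The total weight starts at most $1$, does not grow when scenarios are extended, and at most doubles in a round. The true scenario has weight at least $2^{-T}$ times the product of its factors. ◀

▶ **Lemma 7.** *There is a procedure Search$(x,X,\eta)$, for $\eta\le 1/2$, that returns a gap of $X$, and returns the true gap of a legal search with probability at least $1-\eta$. Every call costs $O(\log\frac{|X|}\eta)$. In any adaptively chosen sequence of calls, the legal calls have expected total cost $O(T+\mathbb E\sum\log\frac1\eta)$, where the sum is over all calls.*

*Proof.* Each call is a round of one learner. A scenario names the gap indexed by the number of interior entries of $X$ that it places below $x$.

For $i=1,2,\dots$, let $b_i=2^i\log\frac1\eta$. Let $X_i$ consist of the two ends of $X$ and the ends of all gaps with forecast at least $2^{-b_i}$. If $2^{b_i}\ge|X|$, take $X_i=X$ instead. Run Feige$(x,X_i,2^{-b_i})$, at cost $O(b_i)$. If the result is a gap of $X$, declare it and stop.

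The bound on each call is immediate. A legal call errs with probability at most $\sum_i2^{-b_i}\le\eta$. Let $z$ be its true gap. Once $b_i\ge\log\frac1{P(z)}$, the call continues only after an error, so its expected cost is $O(\log\frac1\eta+\log\frac1{P(z)})$. It declares $z$ with probability at least $1/2$, and Lemma 6 finishes the proof. ◀

### 3.2 A Self-Repairing List

The structure is a list of keys, called *entries*, each with a *level* in $\{0,\dots,K\}$. The sentinels $-\infty$ and $+\infty$ stand at its ends and have level $K+1$. Let $L_j$ be the sublist of entries of level at least $j$.

A *node* of level $j\le K$ is a gap of $L_{j+1}$. Its two ends are its *bounds*, and the interval between their keys is its *range*. It *encloses* the entries that stand between its bounds. Its *members* are the enclosed entries of level $j$, and its *list* consists of its bounds and members. For $j\ge1$, the gaps of this list are its *children*. The single node of level $K$ is the *root*.

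A *trunk* node is a node whose list, and the lists of all its ancestors, are sorted. An entry is *sound* if it is a sentinel or a member of a trunk node. Downward induction on levels gives the following.

▶ **Observation 1.** *The sound entries appear in increasing order. The list of a trunk node of level $j$ consists of sound entries, and contains every sound entry of $L_j$ that lies in its closed range.*

A node of level $j$ is *full* if it has $s_j$ members. To *wipe* a node is to delete all entries that it encloses; they are never reinserted. Each node has two checks, with separate counters that restart after a wipe.

- **Gate.** When a key $z$ applies for a gap $(a,b)$ of the node's list, the node runs Confirm("$(a,z,b)$ is sorted", $\delta_j,m$), where this is its $m$-th application.
- **Audit.** The $m$-th audit runs Confirm("the node's list is not sorted", $\delta_j,m$), and wipes the node on *yes*. Nodes without members are not audited.

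A key enters at a level called its *height*, and may later be promoted.

**Algorithm 3.1** Place$(x,h,(a,b))$, for a gap $(a,b)$ in the list of a node $w$ of level $h$.

1. Let $x$ apply to the gate of $w$. If it is refused, discard $x$ and stop.
2. For $j=h-1,\dots,0$, *cut* the level-$j$ node $v$ with bounds $(a,b)$, as follows.
   - Run Feige for $x$ on the list of $v$, with tolerance $\delta_j$.
   - Putting $x$ in the returned gap divides that list into two *pieces* that share the end $x$. Test both with tolerance $\delta_j$.
   - If both pass, let $(a,b)$ be the returned gap. Otherwise, wipe $v$ and leave the loop.
3. Put $x$ between $a$ and $b$, with level $h$.
4. If $w$ is full, call Promote$(w)$. Then, for $j=h-1,\dots,0$, call Promote on each level-$j$ node that has $x$ as a bound.

**Algorithm 3.2** Promote$(v)$, for a node $v$ of level $j<K$.

1. If $v$ has no members, stop. Otherwise, choose a uniformly random member $z$.
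2. Test the two pieces into which $z$ divides the list of $v$, with tolerance $\delta_j$. If both pass, let $z$ apply to the gate of the parent, for the gap $v$.
3. If a test fails or $z$ is refused, wipe $v$. Otherwise, raise $z$ to level $j+1$, which splits $v$. If the parent is now full, call Promote on it.

We call an execution of Promote on a node with members a *promotion*. No node of level $j$ ever has more than $s_j$ members, and the root is never full. So a node of level $j$ encloses at most $\prod_{i\le j}(s_i+1)\le s_j^2$ entries.

▶ **Lemma 8.** *Suppose that, for every $j$, the expected number of insertions of height at least $j$ is at most $3n/N_j$. Then each level has $O(n)$ expected gate calls, cuts and promotions, and all of these together cost $O(n\lambda_0)$. An audit at level $j$ has amortized expected cost $O(s_j\lambda_j)$.*

*Proof.* Let $a_j$ be the expected number of admissions at level $j$. Consider the sum, over level-$j$ nodes, of the squared number of members. An admission adds at most $2s_j$, and nothing else increases the sum. A promotion of a full node removes at least $s_j^2/3$ in expectation. So there are at most $6a_j/s_j$ such promotions in expectation.

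There are at most $3n/N_{j+1}$ expected cuts at level $j$, each followed by at most two promotions. Therefore $a_{j+1}\le 9n/N_{j+1}+6a_j/s_j$. By induction, $a_j\le15^jn/N_j$, and level $j$ has $O(15^jn/N_{j+1})$ cuts and promotions. Each costs $O(s_j\lambda_j)$, apart from the $\log m$ terms of Confirm. Including the gate calls of new keys, the total is $O(n\sum_j15^j\lambda_j/N_j)=O(n\lambda_0)$.

The $\log m$ terms arise only for true claims, which get *yes* with probability at least $1/2$. It thus suffices to sum them over *yes* answers. Suppose a gate's counter reaches $m$ with $a\le s_j$ admissions. Their terms total at most $a\log m\le a\log s_j+m$, which is $O(\lambda_j)$ per application. An audit counter sees at most one *yes*, and its extra cost $O(s_j\log m)$ is charged to the $m$ audits. ◀

A *mishap* at a trunk node $v$ is one of the following events:

1. its gate admits a key to a wrong gap;
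2. an audit wipes it;
3. it is cut by a key in its range, and Feige errs or a test fails;
4. a promotion wipes it.

▶ **Lemma 9.** *An entry ceases to be sound only in an operation with a mishap at a node that encloses it. Each gate call, audit, cut or promotion at level $j$ is a mishap with probability at most $4\delta_j$. A trunk node of level $j$ has a mishap during the rest of its life with probability at most $8\delta_j$.*

*Proof.* The nodes that enclose a sound entry are trunk nodes. Suppose that none of them has a mishap. Then admissions keep them sorted. A key that cuts one of them was correctly admitted by an ancestor and correctly routed down, so it lies in the node's range. Hence cuts and promotions replace these nodes by sorted pieces, and none is wiped.

Over a node's life, gate errors and audit errors each have total probability at most $\sum_m\delta_j/m^2\le2\delta_j$. A cut or a promotion ends its life. These are mishaps with probability at most $3\delta_j$ and $2\delta_j+2\delta_{j+1}$, respectively. ◀

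An entry could be exposed to unboundedly many cuts. The random promotions prevent this.

▶ **Lemma 10.** *A sound entry $u$ of level $h$ stays sound forever, except with probability at most $9s_h^{-98}$.*

*Proof.* Stop at the first mishap at a node that encloses $u$. Let $Z_i$ be the number of level-$i$ nodes that have enclosed $u$ by then, with $Z_{h-1}=0$. We show that $\mathbb EZ_i\le s_i^2$. By Lemma 9, the probability of a mishap is then at most $\sum_{i\ge h}8\delta_is_i^2\le9s_h^{-98}$.

Divide the time during which a level-$i$ node encloses $u$ into at most $Z_{i-1}+1$ *periods*. There is one period for each level-$(i-1)$ node that encloses $u$, and its *guards* are that node's bounds of level exactly $i$. There is a last period in which $u$ has level $i$, and its guard is $u$.

Whenever the enclosing level-$i$ node has members, one of them is a guard. So each of its promotions chooses a guard with probability at least $1/s_i$, and this happens at most twice per period. The number $P_i$ of these promotions thus satisfies $\mathbb EP_i\le2s_i(\mathbb EZ_{i-1}+1)$.

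Each cut of the enclosing node, except possibly one interrupted by the mishap, is followed by a call of Promote on the piece that encloses $u$. If that piece has no members, then it has the same bounds as its only child. The current period then ends no later than the next cut, so this case occurs at most once per period. Consequently
$$Z_i\le2+2P_i+(Z_{i-1}+1).$$
Induction gives $\mathbb EZ_i\le 2+(4s_i+1)(s_i^{1/4}+1)\le s_i^2$. ◀

A wipe leaves a chain of memberless nodes below the wiped node, all with the same bounds. Call these *fillers*. Every other node is present initially, or is created when one of its bounds enters $L_{j+1}$, where $j$ is the node's level. Such a node is *original* until it is wiped.

▶ **Lemma 11.** *(a) A child of an original node is not a filler.*

*(b) Fix a level $j$ and keys $a<b$. Except with probability $9\delta_j$, at the end of every operation, any level-$j$ node with bounds $(a,b)$ is a filler, or is original and sorted.*

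*Proof.* (a) A filler is the only child of a wiped node or of another filler. That parent cannot be split unless the filler is split first or simultaneously.

(b) A key is considered for entry to $L_{j+1}$ by at most one cut or promotion at level $j$. Afterwards it is in $L_{j+1}$ or has been deleted. So a piece with bounds $(a,b)$ is tested at most once at level $j$, and at most one non-filler node has these bounds. That node starts either without members or after passing this test. It therefore starts sorted, except with probability $\delta_j$. It then stays sorted and original until it is split or removed, unless one of the events in the definition of a mishap occurs at it. As in Lemma 9, these have total probability at most $8\delta_j$. ◀

### 3.3 Locating a Key

An operation is given *windows* $W_j$. Each $W_j$ is a sublist of $L_j$ that contains the sentinels and has at most $s_j^{40}$ entries. Always $W_K=L_K$.

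**Algorithm 3.3** Locate$(x,h,\eta)$, which returns a gap of $L_h$.

1. For $j=h,h+1,\dots$, run Search$(x,W_j,64^{-j}\eta)$, until the result is a gap of $L_j$.
2. For $i=j-1,\dots,h$, the current gap is a node of level $i$. Run Search for $x$ on its list, with tolerance $64^{-i}\eta$, to obtain a gap of $L_i$.

To *insert* $x$ with height $h$, we run Locate$(x,h,\delta_h)$ and then Place. All other calls of Locate use $\eta=\delta_0$.

At operation $t$, level $j$ is *clean* if $x_t$ lies in the range of a trunk node of level $j$, and every $W_i$ with $i\ge j$ consists of sound entries. All higher levels are then clean too. The *true gap of $L_j$* is the gap of that node's list that contains $x_t$. A clean level $j$ is *covered* if both ends of its true gap are in $W_j$.

▶ **Lemma 12.** *If level $h$ is clean, Locate$(x_t,h,\eta)$ returns the true gap of $L_h$ with probability at least $1-3\eta$.*

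*Proof.* The tolerances sum to at most $3\eta$. Suppose that no search errs. Step 1 stops at a gap of $L_j$ that contains $x_t$ and has sound ends. By Observation 1, this is the true gap. Step 2 then descends through trunk nodes. ◀

▶ **Lemma 13.** *Suppose each operation calls Locate at most once, and the hypothesis of Lemma 8 holds. Suppose also that, for every $j$, in expectation:*

- *$O(2^{-j}n)$ calls start at level $j$;*
- *among calls that start at level at most $j$, level $j$ is not clean in $O(n/s_j)$, and is not covered in $O(4^{-j}B/\lambda_0)$.*

*Then all calls of Locate together cost $O(B)$.*

*Proof.* Step 1 visits level $j$ only if it starts there, or level $j-1$ is not covered, or the search at level $j-1$ errs. The expected number of calls that visit level $j$ is therefore $r_j=O(2^{-j}B/\lambda_0)$. Each makes at most two searches at that level.

A search at level $j$ is illegal only if level $j$ is not clean, or a search at a higher level has erred. There are $O(n/s_j+64^{-j}n)$ such searches, each of cost $O(\lambda_j)$. Their total is $O(n\lambda_0)$.

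By Lemma 7, the legal searches cost $O(T)$ plus a multiple of the sum of the logarithms of all inverse tolerances. Calls with $\eta=\delta_0$ contribute $O(\sum_jr_j(\lambda_0+j))=O(B)$. Insertions of height $i\ge1$ contribute, in addition, a constant times
$$\sum_j\sum_{i\ge1}\lambda_i\min\Big\{r_j,\frac{3n}{N_i}\Big\}\le\sum_j\sqrt{3nr_j}\,\sum_{i\ge1}\frac{\lambda_i}{\sqrt{N_i}}=O(B).\qquad◀$$

### 3.4 Following Fixed Advice

A *slot* at time $t$ is an interval between truly consecutive elements of the set formed by the sentinels and the keys inserted before operation $t$. A key is *within $r$* of a slot, or of $x_t$, if fewer than $r$ inserted keys lie between them.

*Advice* assigns a *mark* $g_t\in\{0,\dots,K\}$ to each inserted key. To each insertion, and optionally to a query, it also assigns sets of *fingers* $F_{t,j}$, for $0\le j<K$. Each $F_{t,j}$ has at most $s_{j+1}^3$ earlier inserted keys, all with marks greater than $j$. The set *hits* if one of its fingers, or a sentinel, is within $s_{j+1}$ of $x_t$.

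A *follower* inserts every key $x_t$ with height $\max\{g_t,h_t\}$. The $h_t\in\{0,\dots,K\}$ are independent, with $\Pr[h_t\ge j]=1/N_j$. For an operation with advice, the *centres* at level $j<K$ are the sentinels and those fingers of $F_{t,j}$ that are in $L_j$. The window $W_j$ consists of all entries of $L_j$ at most $s_{j+1}$ positions from a centre. A follower may also run audits, chosen in any way.

Let $R_j=s_j^3$. A slot is *$j$-good* if, for every $i\ge j$, it lies in the range of an original trunk node of level $i$ whose bounds are within $R_i$ of it. An inserted key is *lost* if it is absent or unsound at the end of its insertion or of some later operation.

▶ **Proposition 14.** *Fix any advice, independent of the follower's randomness and noise. For every level $j$:*

*(a) each slot, at each time, fails to be $j$-good with probability at most $s_j^{-50}$;*

*(b) for each operation with advice, except with probability $s_j^{-14}$, level $j$ is clean, and it is covered if $j=K$ or $F_{t,j}$ hits;*

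*(c) each key has height at least $j$ and is lost with probability at most $s_j^{-10}$.*

*Proof.* We prove (a), (b) and (c) in this order, by downward induction on $j$.

(a) For $j=K$, apply Lemma 11(b) to the root. Let $j<K$, and suppose that the slot is $(j+1)$-good. Its level-$(j+1)$ node has a child $v$ whose range contains the slot.

If fewer than $R_j$ keys lie to the left of the slot, the left bound of $v$ is within $R_j$ of it. Otherwise, consider the nearest $R_j$ keys on the left. Except with probability $e^{-R_j/N_{j+1}}\le e^{-s_j}$, one has height greater than $j$. By (c), none of the keys of such height is lost, except with probability $R_js_{j+1}^{-10}$. By Observation 1, a sound entry of $L_{j+1}$ cannot lie strictly inside the range of $v$. So again the left bound is within $R_j$. The right side is symmetric.

The bounds of $v$ are thus one of at most $R_j^2$ pairs, which are determined by $\sigma$ and the slot. By Lemma 11(a), $v$ is not a filler. Applying Lemma 11(b) to all these pairs, the failure probability is at most
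$$s_{j+1}^{-50}+2e^{-s_j}+2R_js_{j+1}^{-10}+9R_j^2\delta_j\le s_j^{-50}.$$

(b) Fix $i$ with $j\le i<K$. There are at most $s_i^{24}+2$ fingers and sentinels at this level. They are fixed in advance, and the fingers have heights greater than $i$. Suppose that none is lost, and that the nearest $s_{i+1}R_i$ slots on each side of each of them are $i$-good. By (a) and (c), this fails with probability at most
$$(s_i^{24}+2)\big(s_i^{-80}+2s_i^{11}s_i^{-50}\big)\le3s_i^{-15}.$$

Let $e$ be a sound entry of $L_i$ such that the slot immediately to its right is $i$-good. By Observation 1, $e$ is in the list of that slot's trunk node. So the successor of $e$ in $L_i$ is sound, and at most $R_i$ slots further on. Repeating this $s_{i+1}$ times, in both directions from each centre, shows that $W_i$ is sound.

Take a union bound over $i$, and require also that the slot of $x_t$ is $j$-good. The latter makes $W_K$ sound too. So level $j$ is clean except with probability $s_j^{-14}$.

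On this event, suppose that a centre $f<x_t$ is within $s_{j+1}$ of $x_t$; the case $f>x_t$ is symmetric. The next $s_{j+1}$ entries of $L_j$, or all remaining ones if there are fewer, are sound and increasing. They cannot all be below $x_t$. Hence $W_j$ contains both ends of the true gap. Level $K$ is covered whenever it is clean.

(c) Suppose the key has height $h\ge j$, and level $j$ is clean at its insertion. By Lemma 12, it applies for the true gap of $L_h$ and is admitted, except with probability $5\delta_h$. It is then sound, and Lemma 10 applies. The total is at most $s_j^{-14}+5\delta_j+9s_j^{-98}\le s_j^{-10}$. ◀

## 4 Genuinely Result-Sensitive Structures

Proposition 14 holds for all fixed advice. The quality of the advice affects only the cost. It remains to produce advice that usually hits, without looking at the follower that uses it.

### 4.1 The Guides

A *guide* is a copy of the list with a second learner, called its *scout*. In a *scouting operation*, each scenario names one gap of every $L_j$. It does so by descending from the root, choosing in each node the gap indexed by the number of members that it places below $x_t$.

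For $1\le j\le K$, a gap of $L_j$ is *heavy* if the scout's forecast for it is at least $1/s_j$. For $1\le j<K$, the window $W_j$ consists of the sentinels and all entries of $L_j$ at most $s_j$ positions from an end of a heavy gap. Thus $|W_j|\le s_j^3$, and this also holds for $W_K=L_K$.

The guide publishes, as $F_{t,j-1}$, the keys in $W_j$ whose height is at least $j$. It then takes at most one of the following actions, chosen with fresh randomness. Here $j$ ranges over $1,\dots,K$.

- **Probe level $j$,** with probability $2^{-j-1}$. Run Locate$(x_t,j,\delta_0)$, and declare the result in a round of the scout on the gaps of $L_j$.
- **Inspect level $j$,** with probability $s_j^{-6}$. Audit the level-$j$ node returned by Locate$(x_t,j+1,\delta_0)$, or the root if $j=K$. Also audit every level-$j$ node that encloses an entry of $W_1,\dots,W_j$.
- **Insert $x_t$ with height $j$,** with probability $1/(2N_j)$. Only the first guide has this action.

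There are two guides.

- The *first guide* treats every insertion as a scouting operation, and ignores queries. It therefore stores only a sample of the keys.
- The *second guide* handles insertions as a follower. Its fingers come from the first guide, and its marks are the heights chosen by the first guide, or $0$ for keys not sampled. It treats every query as a scouting operation.

Each guide has its own learners, randomness and comparisons. Both satisfy the hypothesis of Lemma 8. Conditional on the entire run of the first guide, Proposition 14 applies to the second.

▶ **Proposition 15.** *For either guide and each $1\le j\le K$, the expected number of scouting operations at which level $j$ is not clean is $O(n/s_j)$. The expected number at which level $j$ is not covered, or $F_{t,j-1}$ does not hit, is $O(4^{-j}B/\lambda_0)$.*

*Proof.* We bound three kinds of operation.

**Unclean operations.** A node of level $i\ge1$ is *relevant* if it lies on the descent of the true scenario, or encloses an entry of $W_1,\dots,W_i$. Ancestors of relevant nodes are relevant. If level $j$ is not clean, some relevant node of level at least $j$ is unsorted. Let $i$ be the highest level with such a node.

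That node has its bounds in order, so it has members. If $i<K$, then level $i+1$ is clean. By Lemma 12, inspecting level $i$ therefore audits and wipes the node with probability at least $1/2$.

An unsorted level-$i$ node with members can arise only from a wrong admission or a wrongly passed test. Each such error creates at most one. By Lemma 8, there are $O(n\delta_i)$ of these errors in expectation. Hence the expected number of operations with this value of $i$ is $O(n\delta_is_i^6)$. Summing over $i\ge j$ gives the first claim.

**Light operations.** Call an operation *light* if level $j$ is clean but its true gap is not heavy. The true scenario names that gap. With probability at least $2^{-j-2}$, the guide probes level $j$ and declares it. The scout plays at most $n$ rounds. By Lemma 6, the expected number of light operations is at most
$$\frac{2^{j+2}(T+n)}{\log s_j}=O(4^{-j}B/\lambda_0).$$
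An operation that is clean at level $j$ and not light is covered at level $j$.

**Far operations.** An *anchor* is a sentinel or a sound entry of height at least $j$. Call an operation *far* if level $j$ is clean but no anchor is within $s_j$ of $x_t$.

For the second guide, look at the nearest $s_j$ inserted keys to the left of $x_t$. If there are fewer, the sentinel is close enough. Otherwise, Proposition 14(c) shows that one is an anchor, except with probability $e^{-s_j/N_j}+s_j^{-9}$. So there are $O(n/s_j)$ far operations in expectation.

For the first guide, the anchors divide all the inserted keys, in their true order, into runs of non-anchors. Let
$$\Phi=\sum_{\text{runs}}\max\{0,\text{length}-s_j\}.$$
A new key raises $\Phi$ by at most $1$. Gaining an anchor never raises it, and losing one raises it by at most $s_j+1$.

In a far operation, $x_t$ becomes an anchor with probability at least $1/(4N_j)$, by Lemma 12. This lowers $\Phi$ by $s_j$. Let $\ell$ be the expected number of times that an anchor ceases to be sound. The expected number of far operations is then at most $4N_j(n/s_j+2\ell)$.

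By Lemma 9, an anchor ceases to be sound only through a mishap at a level $i\ge j$. Each such mishap affects at most $s_i^2$ entries. Level $i$ has $O(n)$ gate calls, cuts and promotions by Lemma 8. It also has $O(n)$ audits, since an inspection makes at most $2s_i^3$. So $\ell=O(n\sum_{i\ge j}\delta_is_i^2)=O(n/s_j)$. There are thus $O(ns_j^{-6/7})=O(4^{-j}n)$ far operations.

**Conclusion.** Suppose that level $j$ is clean, and the operation is neither light nor far. Let $f$ be an anchor within $s_j$ of $x_t$. If $f$ were outside $W_j$, then at least $s_j$ sound entries of $W_j$ would stand between $f$ and the true gap. By Observation 1, their keys would lie between $f$ and $x_t$, a contradiction. So $f\in W_j$, and $F_{t,j-1}$ hits. ◀

### 4.2 The Final Structure

**Algorithm 4.1** The structure of Theorem 1.

1. Pass each operation to the first guide, and then to the second.
2. Pass it to a third copy, the *main list*, which is a follower with its own learner, randomness and comparisons. Its marks are the heights chosen by the second guide. Its fingers come from the first guide for insertions, and from the second guide for queries.
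3. Answer a query with the left end of the gap returned by Locate$(x_t,0,\delta_0)$ in the main list. Answer an insertion with the entry that precedes $x_t$ in the main list afterwards, or with $-\infty$ if $x_t$ is absent.

The marks are at least the heights in the first guide, so this is valid advice. No information passes from a later copy to an earlier one.

*Proof of Theorem 1.* **Correctness.** Condition on the entire runs of both guides. The advice to the main list is then fixed, so Proposition 14 applies.

Consider a query. Suppose that level $0$ is clean, Locate returns the true gap, and the true predecessor is not lost. By Observation 1, the left end of the gap is then the predecessor. The failure probability is at most $s^{-14}+3\delta_0+s^{-10}\le Q$.

Next consider two truly consecutive keys at a given time, allowing sentinels. Suppose that neither is lost, and that the slot between them is $0$-good. By Observation 1, they are consecutive in the list of that slot's level-$0$ node, and hence in $L_0$. The failure probability is at most $2s^{-10}+s^{-50}\le Q$. This proves the claim about the list. Applied to a new key and its predecessor, it also proves that insertions are answered correctly.

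**Cost.** In each copy, the expected number of insertions of height at least $j$ is at most $3n/N_j$. Lemma 8 bounds the cost of Place by $O(n\lambda_0)$. The audits cost
$$O\Big(n\sum_js_j^{-6}\cdot s_j^3\cdot s_j\lambda_j\Big)=O(n\lambda_0).$$

It remains to check the hypotheses of Lemma 13. The probabilities of the heights and actions give $O(2^{-j}n)$ calls starting at level $j$. For scouting operations, Proposition 15 gives the other two bounds.

For operations with advice, Proposition 14(b) bounds the number at which level $j$ is not clean by $ns_j^{-14}$. Level $j$ is uncovered in at most this many, plus the number in which $F_{t,j}$ does not hit. By Proposition 15, the latter is $O(4^{-j}B/\lambda_0)$.

Each of the three copies therefore costs $O(B)=O(T+n\log\frac1Q)$. ◀

### 4.3 Optimality

*Proof of Theorem 2.* (a) Fix $t\ge2$, and let $u$ be an earlier inserted key that is adjacent to $x_t$ in the true order. Obtain $\sigma'$ by moving $x_t$ just across $u$. The correct answers to operation $t$ differ. Up to the end of that operation, only comparisons of $x_t$ with $u$ distinguish $\sigma$ from $\sigma'$.

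Let $m_t$ be the expected number of these comparisons during operation $t$, on $\sigma$. The chain rule and the data-processing inequality for relative entropy give
$$m_t\,(2p-1)\log\frac p{1-p}\ \ge\ (1-2Q)\log\frac{1-Q}Q=\Omega\Big(\log\frac1Q\Big).$$
Now sum over $t$.

(b) Before operation $t$, the exact structure knows all earlier answers. These determine the true result of every comparison that the noisy structure could have made so far. So it can simulate the first $t-1$ operations, with fresh noise, without asking a question.

It then simulates operation $t$, making exact comparisons and flipping each with probability $1-p$. It checks the proposed answer with at most two further comparisons. If the check fails, it repeats the whole simulation independently.

Let $c_t$ be the noisy structure's expected cost for operation $t$. By Wald's identity, the exact structure pays at most $(c_t+2)/(1-Q)$ in expectation. ◀

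## 5 Conclusion

For fixed sequences of insertions and predecessor queries, Theorems 1 and 2 determine the price of a guarantee on each answer. It is a constant factor, plus $\Theta(\log\frac1Q)$ amortized comparisons per operation, whichever noiseless bound one starts from.

Our learners keep a weight for every scenario, so the construction is not computationally efficient. An efficient version for particular bounds, such as Corollary 3, remains open. So do deletions, cost bounds for individual operations, and sequences that adapt to earlier answers.

## A Appendix: Applications

Each corollary follows from Theorem 1 with a suitable exact structure. For Corollaries 4 and 5, this structure first asks whether $\sigma$ has the stated form, and uses ordinary binary search if it does not.

*Proof of Corollary 3.* Keep the inserted keys in sorted order. Compare $x_t$ with its finger, and run unbounded search [3] from the finger in the indicated direction. This takes $O(\log(d_t+2))$ comparisons. ◀

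*Proof of Corollary 4.* The answers to the insertions are known without further questions. As in [4], an execution of a binary search tree can be described with $O(1)$ bits per node of the initial tree, per pointer move or rotation, and per access. The exact structure asks for these bits of an optimal execution. They identify every accessed key, so $T_{\mathcal D}(\sigma)=O(\mathrm{OPT}+n)$. ◀

*Proof of Corollary 5.* Take a Shannon code for the average of $\nu$ and the uniform distribution. The exact structure asks for the codeword of $\pi$, which has at most $\log\frac1{\nu(\pi)}+2$ bits and determines every answer. The guarantee on the final list is the last part of Theorem 1. ◀
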